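\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\iv}[2]{\langle #1,\,#2\rangle}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\trap}{\mathrm{trap}}
\newcommand{\src}{\mathrm{src}}
\DeclareMathOperator{\Amp}{Amp}
\DeclareMathOperator{\Init}{Init}

\title{Busy-Beaver Regret for UCT, AlphaZero and Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{coquelin2007} and \citet{orseau2024} showed that, on trees of depth $D$, the regret of UCT can be a tower of $\Omega(D)$ exponentials, and that of Polynomial UCT and AlphaZero can be doubly exponential.
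We show that on finite stochastic games where positions may repeat, the time these algorithms need to settle on the optimal move has no computable bound, even among the games on which they converge.
For every two-counter program we build a game of near-linear size in which the search prefers a lost position to a draw for as long as the program runs, and settles almost surely on the draw if the program halts.
In particular, convergence is undecidable.
This holds for every exploration constant and every leaf evaluation, including the exact value function.
\end{abstract}

\section{Introduction}

On the $D$-chain, a child that looks bad after $m$ visits is ignored until its parent has had roughly $e^m$ visits (UCT) or $m^2$ visits (Polynomial UCT, AlphaZero).
The lower bounds of \citet{coquelin2007} and \citet{orseau2024} compose $D$ such delays.
We close the chain into a ring, so that the delays never run out, and use it as the clock of a computer whose memory consists of the empirical means in the search tree.

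We begin with the game.
The analysis of Polynomial UCT then leads to the main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:main}, which the last two sections carry over to AlphaZero and UCT.

\section{The counter environment}

A \emph{game} has finitely many states.
Each is a terminal state with a rational reward in $[-1,1]$, a Max or Min state with two actions, or a chance state with finitely many outcomes of rational probability.
A play that never ends is worth $-1$.
Up to normalization these are the simple stochastic games of \citet{condon1992}, whose value problem is in $\mathrm{NP}\cap\mathrm{coNP}$.

We write $\max(s,s')$, $\min(s,s')$ and $\sum_h p_hs_h$ for states with the indicated successors.
A number stands for a terminal state, and any missing probability goes to the terminal state $0$.
A \emph{formula} is a finite tree of such states.
Its leaves, terminal or not, are its \emph{inputs}.
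Read with real inputs, a formula is also a nondecreasing function that commutes with adding the same constant to all inputs.

Fix a two-counter program $\Pi$ with $|\Pi|\ge2$ instructions.
Let $\tau\le\infty$ be its running time from empty counters.
Whether $\tau$ is finite is undecidable \citep{minsky1967}.
We first turn $\Pi$ into a monotone map.

\begin{lemma}\label{lem:map}
One can compute $d=O(|\Pi|\log|\Pi|)$, a vector $\xi^0\in\{-1,1\}^d$ and a positively homogeneous map $F:\mathbb R^d\to\mathbb R^d$ with the following properties.
For rational $0<\lambda\le1/16$, each coordinate of $\lambda F$ is a formula of depth at most $4$ and bounded size.
The orbit $\xi^{t+1}=F(\xi^t)$ satisfies:
\begin{enumerate}
\item[(i)] $2^{-t}\le|\xi^t_h|\le1$ for all $t,h$.
\item[(ii)] $\xi^t_1=1$ for $t<\tau'$ and $\xi^t_1=-1$ for $t\ge\tau'$, where $\tau'\ge\max(\tau,1)$ is finite if and only if $\tau$ is.
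\item[(iii)] If $\theta\le1/20$ and $|\zeta_h-\xi^t_h|\le\theta|\xi^t_h|$ for all $h$, then $|F_h(\zeta)-\xi^{t+1}_h|\le\theta|\xi^{t+1}_h|$ for all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run $\Pi$ on a synchronous Boolean network.
At each tick, every variable becomes the AND or the OR of two arguments, which are variables or tests $\kappa=0$, $\kappa\ne0$ on a counter $\kappa$.
Each counter moves according to two variables, inc and dec.
Each instruction has a variable that is true for one tick when the instruction starts, and each of its branches has a variable that combines this with the relevant test.
The branch variables feed, through balanced trees of ORs, into inc and dec and into the variables of the next instructions.
(An empty tree is a variable that stays false.)
Pad the paths to the instructions with copies, so that they are longer than the paths to inc and dec.
A last variable, halt, is the OR of itself and the variable of the halting instruction.
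Initially only the variable of the first instruction is true.

The coordinates are the Boolean variables written as $\pm1$, a constant coordinate $\nu=1$, the number $\omega=2^{-\kappa}$ for each counter, and the negatives of all these, marked by bars.
Coordinate $1$ is $\overline{\mathrm{halt}}$.
AND and OR are $\min$ and $\max$, and we use
\begin{align*}
[\kappa=0]&=\max(\bar\nu,\min(\nu,8\omega+6\bar\nu)),\\
\omega_{\mathrm{new}}&=\max\bigl(\omega/2,\max(\min(\omega,\overline{\mathrm{inc}}),\min(2\omega,\mathrm{dec}))\bigr).
\end{align*}
Negatives are computed by exchanging $\min$ with $\max$ and each coordinate with its negative.
Every coordinate of $F$ has at most three levels of $\min$ and $\max$ over linear forms whose coefficients are nonnegative and sum to at most $14$.
Multiplied by $\lambda$, these forms are chance states.

Properties (i) and (ii) are clear.
For (iii), the maps $v\mapsto v\pm\theta|v|$ commute with $\min$, $\max$ and positive scaling.
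The only other operations are $8\omega+6\bar\nu$ and its negative.
Their absolute value is at least $2$ on the orbit, hence at least $2-14\theta>1+\theta$ at $\zeta$, with the same sign.
So each test still returns the correct one of the coordinates $\nu,\bar\nu$.
\end{proof}

The game $G_\Pi$ is outlined in Figure~\ref{fig:game}.
It depends on two integers $r$ and $L$, which will be chosen independently of $\Pi$.

\begin{figure}
\centering
\begin{tikzpicture}[>=stealth,box/.style={draw,rounded corners,inner sep=4pt}]
\node[box] (root) at (0,0) {root};
\node[box] (zero) at (0,-1.3) {$0$};
\node[box] (trap) at (2.5,0) {trap};
\node[box] (reg) at (5.5,0) {registers};
\node[box] (clk) at (8.5,0) {clock};
\node[box] (ch) at (5.5,-1.3) {chains};
\path[->] (root) edge (zero) (root) edge (trap) (trap) edge (reg)
 (reg) edge (clk) (trap) edge (ch) (reg) edge (ch) (clk) edge (ch)
 (trap) edge[loop above] (trap) (reg) edge[loop above] (reg)
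 (clk) edge[loop above] (clk);
\end{tikzpicture}
\caption{The counter environment. Trajectories follow the arrows, and empirical means travel the other way.}
\label{fig:game}
\end{figure}

\paragraph{Chains.}
For $1\le\ell\le L$ and $1\le j\le23r$, with $w_j=\frac34-\frac j{200r}$, let
\[
s_0=-1,\qquad s_\ell=\min(1,s_{\ell-1}),\qquad \phi_0=s_L,\qquad \phi_j=\min(w_j,\phi_{j-1}).
\]
This is a $D$-chain for Min.
Let $\bar\phi_j$ be its mirror image, with $\max$ for $\min$ and negated rewards.
The mean of $\phi_j$ will be high for a known period and low ever after, which we use for initialization.

\paragraph{Latches.}
The \emph{latch} $y$ with inputs $z,p$, initial value $\iota\in[-\frac14,\frac14]$ and release index $\rho\le23r$ is
\begin{equation}\label{eq:latch}
\begin{aligned}
y&=\min(\hi,\max(\lo,z)), & \tilde y&=\tfrac12y+\tfrac12y,\\
\hi&=\Amp(\Init(\max(p,\tilde y))), & \lo&=\Amp(\Init(\min(p,\tilde y))),
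\end{aligned}
\end{equation}
where
\begin{align*}
\Amp(s)&=\min(\max(s,s),\max(s,s)),\\
\Init(s)&=\min\bigl(\max(\iota,\bar\phi_\rho),\max(\min(\iota,\phi_\rho),s)\bigr).
\end{align*}
Thus $y$ is a formula of depth $7$ in $z,p,\tilde y,\phi_\rho,\bar\phi_\rho$ and $\iota$.
As a function, it returns $\iota$ while $\phi_\rho$ is high and $\bar\phi_\rho$ is low.
Once these have switched it returns, for small arguments, the median of $z$, $p$ and its own past value $\tilde y$.

\paragraph{Clock.}
There are $12r$ latches $y_k$, indexed modulo $12r$.
With $W=4^{6r+2}$, the inputs of $y_k$ are
\[
z=\tfrac1Wy_{k-1}+\dots+\tfrac1Wy_{k-1}\quad(W\text{ outcomes}),\qquad p=4^{-r}y_{k-r}.
\]
Let $u_k=4^{12r-k-1}$.
For $12r\le k<18r$, the latches $y_k$ and $y_{k+6r}$ have initial values $u_k$ and $-u_k$, and release index $k+5r$.

\paragraph{Registers.}
Let $k_t=12r+4rt$ and $\sigma_t=4^{-k_t-1}$.
There are three banks $x^t=(x^t_1,\dots,x^t_d)$ of latches, with $t$ taken modulo $3$.
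The inputs of $x^t_h$ are
\[
z=\Amp(\min(\src,y_{k_t})),\qquad p=\max(\src,y_{k_t+6r}),\qquad\text{where }\src=4^{-4r}F_h(x^{t-1}).
\]
The latch $x^0_h$ has $\iota=\sigma_0\xi^0_h$ and $\rho=23r$.
The other two banks have $\iota=0$ and $\rho=0$.

\paragraph{Root.}
The state $\trap$ is the latch with
\[
z=\Amp(\max(x^0_1,\max(x^1_1,x^2_1))),\qquad p=-1,\qquad\iota=\sigma_0,\qquad\rho=23r,
\]
and the root is $\max(0,\trap)$.

\medskip
The game is easy to solve.
From $\trap$, Min moves to $\hi$, takes the second action of $\Init$, and follows the chain to its end if Max turns towards it.
Every play then ends at $-1$ or never ends.
So $\trap$ has value $-1$, and the draw $0$ is the only optimal move at the root.\footnote{The search never observes the payoff of an infinite play. Any negative payoff would make the draw the only optimal move.}

\begin{remark}
The ingredients have classical sources.
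Simulating machines by piecewise linear maps goes back at least to \citet{koiran1994}.
A median with feedback is the C-element of \citet{muller1959}.
The formula $\Amp$ is a relay network of the kind used by \citet{moore1956}, and restoring reliability at every level follows \citet{vonneumann1956}.
\citet{orseau2024} suggested infinite trees as a way to force repeated visits; here the infinite tree unfolds a finite game.
\end{remark}

\begin{remark}
The convergence analyses of \citet{kocsis2006} and \citet{shah2019} work at a bounded depth, and the latter paper points out a gap in the former.
\citet{nguyen2022} show that more search can make UCT's decisions worse.
For other algorithms, predicting the outcome is known to be hard: it is PSPACE-complete for a form of policy iteration \citep{fearnley2015}, EXPTIME-complete for finite-horizon value iteration \citep{balaji2019}, and undecidable for replicator dynamics \citep{andrade2022}.
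We know of no earlier result of this kind for Monte Carlo tree search.
\end{remark}

\section{Polynomial UCT lower bound}\label{sec:poly}

The \emph{nodes} of the search tree are the finite sequences of actions and outcomes from the root, so a state reached in two ways gives two nodes.\footnote{If an implementation merges siblings that have the same state, give them separate copies of that state.}
A trajectory descends until it meets a terminal node, where it returns the reward, or a new node, where it returns an \emph{evaluation}.
Evaluations are independent across nodes and lie in $[-1,1]$, with an arbitrary law that depends only on the state.
This covers random rollouts, value networks and exact values.

The \emph{count} of a node $x$ is its number of visits, and $X_x(m)$ is the mean of its first $m$ returns.
A chance node samples an outcome.
A Max node with count $n$ selects a child $x$, with count $m$, that maximizes the \emph{index} $X_x(m)+\beta(n,m)$.
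A Min node minimizes $X_x(m)-\beta(n,m)$.
Ties are broken by a fixed order or independently at random.
Polynomial UCT \citep{coquelin2007} uses
\begin{equation}\label{eq:bonus}
\beta(n,m)=c\sqrt{g(n)/m},\qquad g(n)=\sqrt n,\qquad\beta(n,0)=\infty.
\end{equation}
We let $c$ depend on the state and action within a fixed interval $[c_-,c_+]\subset(0,\infty)$.
Rescaling the rewards to $[0,1]$ only changes $c$.
Write $f=g^{-1}$, so that $f(a)=a^2$.

Let $R_n$ be the number of the first $n$ trajectories that move from the root to $\trap$.
That move loses $1$ in true value, so $R_n$ is the regret at the root.

There is a constant $K\ge1$, depending only on $c_\pm$, such that for $a\ge1$ and $0<\theta\le1$,
\begin{align}
m\le a,\ n\ge f(Ka)&\implies\beta(n,m)>2,\tag{B1}\\
m\ge\max(1,Kg(n)/\theta^2)&\implies\beta(n,m)<\theta,\tag{B2}\\
n\ge2,\ \beta(n,m)\le2\beta(n,m')&\implies m'+1\le K(m+1),\tag{B3}\\
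\beta(n,m)\le8&\implies g(n)\le K(m+1)\beta(n,m).\tag{B4}
\end{align}
In (B3) the two bonuses belong to two siblings.

Attach to each node its own evaluation, outcome sequence and tie-breaking variables.
Then the whole sequence $(X_x(m))_{m\ge1}$ is a function of the randomness in the subtree of $x$, whether or not the parent ever requests it.
Its law depends only on the state of $x$, and disjoint subtrees give independent sequences.
For a state $s$, the event ``$s\ge v$ on $I$'' means that $X_x(m)\ge v$ for all integers $m\in I$, at a given node $x$ with state $s$.

\paragraph{Constants.}
After $K$ we choose, in this order, $r$ large, $\delta>0$ small, $\eta>0$ small, and $L$ a large multiple of $4$.
An integer $M$, which tends to infinity with $L$, is defined in Lemma~\ref{lem:chain}.
Up to Theorem~\ref{thm:main}, the constants hidden in $O(\cdot)$ depend only on $K$ and $r$.

An event is \emph{likely} if it fails with probability $O(\delta)$, and \emph{very likely} if it fails with probability $O(\delta^2)$.
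We take $\delta\le1/100$ so small that each $O(\delta^2)$ below is at most $\delta$.
Induction hypotheses are used only through this bound $\delta$, with one exception discussed in Lemma~\ref{lem:clock}, so the hidden constants do not grow.

A chance node is \emph{regular} if, for all $n\ge M$, each outcome $h$ occurs $p_hn\pm n^{5/6}$ times in its first $n$ visits.
There are at most $W$ outcomes, so by Hoeffding's inequality and a union bound regularity fails with probability at most $\delta^2$ when $M$ is large.

\paragraph{Stages.}
Define
\[
\eps_i=\eta^{i+1},\qquad a_0=b_0=M,\qquad a_{i+1}=f(a_i/\eps_i^{20}),\qquad b_{i+1}=\lfloor f(\eps_i^3b_i)\rfloor,
\]
and write $\iv ij=[a_i,b_j]$, with $b_\infty=\infty$.
The $a_i$ will bound delays from above and the $b_i$ from below.
The two sequences stay interleaved:
\begin{equation}\label{eq:S1}
b_i\le a_i\le\eps_i^{30}\,b_{i+1}.
\end{equation}
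Indeed, since $\sum_i(i+1)2^{-i}$ converges, $2^{-i}\ln a_i$ and $2^{-i}\ln b_i$ stay within a constant $C_\eta$ of $\ln M$.
Hence $\ln(b_{i+1}/a_i)\ge2^i(\ln M-3C_\eta)$, which suffices for large $M$.
Also $\lambda f(a)\le f(\lambda a)$ for $\lambda,a\ge1$, and $K\eta\le1$, so
\begin{equation}\label{eq:S2}
f(Ka_i/\eps_i^{\alpha})/\eps_i^{\gamma}\le a_{i+1}\qquad\text{for }\alpha,\gamma\ge0,\ \alpha+\gamma\le18.
\end{equation}

\subsection{Single nodes and formulas}

The three lemmas of this subsection also hold, with the same proofs, when inequalities between means are reversed and Max and Min are exchanged.

Fix $a\ge1$ and the first $n$ visits to a node.
For $v\le1$, call a child \emph{$v$-good} if its mean is at least $v$ at every count $m\ge a$ that it reaches during these visits.
By (B1), a child with count below $a$ has index above $1$ once its parent has count $f(Ka)$.
Therefore
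\begin{equation}\label{eq:star}
\text{a $v$-good child of a Max node with count at least $f(Ka)$ has index at least $v$.}
\end{equation}

\begin{lemma}\label{lem:node}
Let $n\ge M$.
\begin{enumerate}
\item[(i)] If all children of $x$ are $v$-good, then $X_x(n)\ge v-O((a/n)^{1/6})$.
\item[(ii)] If $x$ is a regular chance node and each child $h$ is $v_h$-good, then $X_x(n)\ge\sum_hp_hv_h-O((a/n)^{1/6})$.
\item[(iii)] If $x$ is a Max node with a $v$-good child, then $X_x(n)\ge v-O((f(Ka)/n)^{1/6})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $v,v_h\ge-1$ and that the ratio in the error term is at most $1$.
A $v$-good child with count $m$ has total return at least $vm-2a$.
Summing over the children gives (i) and (ii).

For (iii), consider the last time the other child is selected, and let $m$ be its count just before.
If $m<\max(f(Ka),Kn^{5/6})$, its contribution is absorbed by the error term.
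Otherwise its index is at least $v$ by \eqref{eq:star}, and its bonus is below $n^{-1/6}$ by (B2) and $g(n)\le\sqrt n$.
Its total return is then at least $v(m+1)-n^{5/6}-2$.
\end{proof}

The next lemma is one step of the $D$-chain argument of \citet{coquelin2007} and \citet{orseau2024}.

\begin{lemma}\label{lem:delay}
Let a Max node have children $1$ and $2$.
Suppose that $X_1\ge v$ on $[a,b_{j+1}]$, where $f(Ka)\le b_j$, and that $X_2(b_j)\le v-\eps_j$.
Then child $2$ gets at most $b_j$ of the first $b_{j+1}$ visits.
\end{lemma}

\begin{proof}
Suppose child $2$ has count $b_j$ and the parent has count $n\le b_{j+1}$.
Then $g(n)\le\eps_j^3b_j$, so child $2$ has index below $v$ by (B2).
Child $1$ has index at least $v$ by \eqref{eq:star}.
\end{proof}

Errors will have to be summed around cycles, so we track how they decay with the count.

\begin{lemma}\label{lem:formula}
There is $C=O(1)$ such that the following holds.
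Let $s$ be the top state of a formula $\Psi$ of depth at most $7$ in $G_\Pi$.
Let $\psi(m)=\min(1,(a^*/m)^{1/6})$ with $a^*\ge a_{i+7}$, and let $A\ge C\eps_i$.
If each input $h$ is likely at least $v_h+A\psi$ on $[a_i,b]$, where $v_h+A\le1$, then likely
\[
s\ge\Psi(v)+(A-C\eps_i)\psi\quad\text{on }[a_{i+7},b].
\]
The conclusion is very likely if the hypothesis is very likely for each input that is not under an $\Amp$ of the formula.
For those inputs, the hypothesis is needed only at the counts reached during the first $b$ visits to $s$.
\end{lemma}

\begin{proof}
Suppose first that all input bounds hold and all chance nodes of the formula are regular.
We claim that a node of height at most $t$, computing the subformula $\Psi'$, has mean at least $\Psi'(v)+(A-tC\eps_i/7)\psi(n)$ at each count $n\ge a_{i+t}$ that it reaches.
The bounds for its children are nonincreasing in the count, so Lemma~\ref{lem:node} applies to their values at $n$, with $a=a_{i+t-1}$.
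By \eqref{eq:S2} the error is $O(\eps_i)(a_{i+t}/n)^{1/6}\le O(\eps_i)\psi(n)$.
This proves the claim, and a union bound gives the first statement.

The four copies under an $\Amp$ are independent, so very likely at most one of them contains an input that violates its bound.
Give the inputs of that copy the trivial bound $v_h=-1-A$.
The value of $\Amp$ is unaffected by changing one of four equal arguments in either direction, so the same conclusion follows.
\end{proof}

Taking $A=C\eps_i$ and replacing $v_h$ by $v_h-A$ gives the form we mostly use:
\begin{equation}\label{eq:rule}
\text{inputs}\ge v_h\text{ on }\iv ij\quad\implies\quad s\ge\Psi(v)-O(\eps_i)\text{ on }\iv{i+7}j,
\end{equation}
with the same rules for probabilities.

\subsection{Chains and latches}

\begin{lemma}\label{lem:chain}
There are $r_0$, depending only on $K$, and $M=M(L)\to\infty$ such that, for $0\le j\le23r$ and all evaluations,
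\[
\phi_j\ge\tfrac12\text{ on }\iv1j,\qquad\phi_j\le-\tfrac12\text{ on }\iv{j+r_0}\infty.
\]
The mirror statements hold for $\bar\phi_j$.
\end{lemma}

\begin{proof}
At a node $s_{\ell+1}$, let $m$ and $e$ be the counts of the child $s_\ell$ and of the exit with reward $1$, and let $n=m+e+1$.

If $e\ge1$, the exit is selected only when $\beta(n,m)\le\beta(n,e)$.
By (B3) we always have $e\le K(m+1)$, so $n+1\le(K+2)(m+1)$.
Put $\Lambda=(K+2)^L$.
At least $m/\Lambda-1$ of the first $m$ visits to any $s_\ell$ reach $s_0$, so $s_\ell\le1-1/\Lambda$ on $[2\Lambda,\infty)$.
By (B2), each exit is then taken $O(\Lambda^2\sqrt N)$ times during $N$ visits to $s_L$.
All other trajectories, apart from $L$ first visits, return $-1$.
For large $L$ we get
\begin{equation}\label{eq:low}
s_L\le-\tfrac34\quad\text{on }[\Lambda^5,\infty).
\end{equation}

Now consider the first trajectory that reaches $s_0$, and let $m_\ell\ge\ell$ be the count of $s_\ell$ just before it.
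At most $L$ earlier returns differ from $1$.
This trajectory selects $s_\ell$, so $\beta(n,e)\le\beta(n,m_\ell)+2L/m_\ell$.
For $\ell\ge L/2$, either $\beta(n,e)\le2\beta(n,m_\ell)$ or $\beta(n,e)\le4L/m_\ell\le8$.
By (B3) or (B4) respectively,
\begin{equation}\label{eq:growth}
m_{\ell+1}=m_\ell+e+1\ge m_\ell\left(1+\frac{\min(1,g(m_\ell)/L)}{4K}\right),\qquad L/2\le\ell<L.
\end{equation}
Since $g(m)=\sqrt m$, the count exceeds $L^2$ within $O(\sqrt L\ln L)\le L/4$ steps, and afterwards grows by a factor $1+1/(4K)$ at each step.
So $M=\lfloor(1+1/(4K))^{L/4}\rfloor$ satisfies
\begin{equation}\label{eq:M}
8L\le M\le m_L,\qquad\Lambda^5\le f^{r_0}(M)
\end{equation}
for a suitable $r_0$, where $f^{r_0}$ denotes iteration.

By \eqref{eq:low} and \eqref{eq:M}, $\phi_0\le-\frac34$ on $\iv{r_0}\infty$.
By Lemma~\ref{lem:node}(iii), each further link costs one stage and an error $O(\eta)$.
This gives the upper bound.

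For the lower bound, we show by induction that $\phi_0$ gets at most $M$ of the first $b_j$ visits to $\phi_j$.
This is trivial for $j=0$, and $\phi_0$ has mean at least $1-2L/M\ge\frac34$ at count $b_0$.
For $j\ge1$ the claim implies $\phi_j\ge w_j-2(M+j)/b_1\ge w_j-\eta\ge\frac12$ on $[b_1,b_j]$.
In both cases the mean of $\phi_j$ at count $b_j$ is at least $w_{j+1}+\eps_j$.
Lemma~\ref{lem:delay} with $a=1$ gives the claim for $j+1$.
\end{proof}

We fix $r=r_0+100$.
By Lemma~\ref{lem:chain} and \eqref{eq:rule}, for each $i\ge1$ every latch very likely satisfies
\begin{equation}\label{eq:init}
y=\iota\pm O(\eps_i)\quad\text{on }\iv{i+7}\rho.
\end{equation}
The latch is \emph{released} at stage $i$ if $i\ge\rho+r_0$.
A lower bound $v$ is \emph{admissible} if $v\le\iota$, or if the latch is released and $v\le\frac12$.
An upper bound $v$ is admissible if $v\ge\iota$, or if the latch is released and $v\ge-\frac12$.
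As a function, $\Init$ preserves admissible bounds.
Inspecting \eqref{eq:latch}, the latch formula therefore satisfies an admissible bound whenever any two of $z,p,\tilde y$ do.

\begin{lemma}\label{lem:hold}
Let $v$ be admissible at stage $i$, and let $i+10\le j\le\infty$.
Suppose that likely $y\ge v$ on $\iv i{i+10}$, and that one of the following holds:
\begin{enumerate}
\item[(p)] likely, $p\ge v$ on $\iv ij$;
\item[(z)] very likely, $z\ge v$ at all counts $m\ge a_i$ that it reaches during the first $b_j$ visits to $y$.
\end{enumerate}
Then very likely $y\ge v-O(\eps_i)$ on $[b_{i+10},b_j]$.
The same holds for upper bounds.
\end{lemma}

\begin{proof}
Let $a^*=a_{i+8}$, $\psi(m)=\min(1,(a^*/m)^{1/6})$ and $w=v-A+A\psi$, where $A$ is a large constant multiple of $\eps_i$.
We show by induction on the integer $b\le b_j$ that very likely $y\ge w$ on $[2a^*,b]$.
For $b<2a^*$ this is vacuous.

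We have $w\le v$ and $2a^*\le b_{i+10}$.
So the assumption on $y$ and the induction hypothesis make it likely that $y\ge w$ on $[a_i,b-1]$.
It is therefore likely that this holds for both children of a node $\tilde y$ and that this node is regular.
When $\tilde y$ has count $n\ge M$, its children then have counts at most $2n/3$.
With $\psi'(n)=\psi(2n/3)$, Lemma~\ref{lem:node}(i) gives
\[
\tilde y\ge v-A+(A-O(\eps_i))\psi'\quad\text{on }[a_{i+1},b].
\]
A constant bound $v_h$ on another input implies a bound of the same form with $v_h$ for $v$.
Apply Lemma~\ref{lem:formula} to the latch formula, with $\psi'$ and stage $i+1$.
All inputs except $z$ are under an $\Amp$, so very likely
\[
y\ge v-A+(A-O(\eps_i))\psi'\quad\text{on }[a^*,b].
\]
On $[2a^*,b]$ we have $\psi'=(3/2)^{1/6}\psi$, so the right-hand side is at least $w$ by the choice of $A$.
This completes the induction.
The case $j=\infty$ follows because the events decrease with $b$.
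\end{proof}

\subsection{The clock}

A positive pulse and a negative pulse travel round the ring, half a turn apart.
The start of a pulse is delayed by at most one stage per latch and its end by at least one stage, so the pulses never shrink.
Let $\theta_k=\frac1{10}-2^{-k}$.

\begin{lemma}\label{lem:clock}
For every $k\ge12r$, the following four bounds are very likely:
\begin{align*}
(P_k)&&y_k&\ge(1-\theta_k)u_k,&y_{k+6r}&\le-(1-\theta_k)u_k&&\text{on }\iv k{k+5r},\\
(Q_k)&&y_k&\le(1+\theta_k)u_k,&y_{k+6r}&\ge-(1+\theta_k)u_k&&\text{on }\iv{k-r}\infty.
\end{align*}
\end{lemma}

\begin{proof}
We use induction on $k$.
For $11r\le k<12r$, $(Q_k)$ is trivially true since $u_k\ge1$.
At step $k$ all errors are $O(\eps)$, where $\eps=\eps_{k-6r}\le\eta^{k/2}$.
For small $\eta$ their total is below $(\theta_k-\theta_{k-1})u_k=2^{-k}u_k$.

\emph{Proof of $(Q_k)$.}
Put $i=k-2r+1$.
By $(Q_{k-r})$ and Lemma~\ref{lem:node}(ii), the input $p$ of $y_k$ is likely at most $v=(1+\theta_{k-1})u_k+O(\eps)$ on $\iv i\infty$.
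It is also likely that $y_k\le v$ on $\iv i{i+10}$: use \eqref{eq:init} if $k<18r$, and $(P_{k-6r})$ otherwise.
The bound $v$ is admissible, because $\iota\le u_k$ if $k<24r$ and the latch is released otherwise.
Lemma~\ref{lem:hold}(p) gives the first half of $(Q_k)$, and the second half is symmetric.
Earlier statements were used only through the failure bound $\delta$.
So the constant in the $O(\delta^2)$ for $(Q_k)$ is the same for all $k$, and we may use this stronger bound when proving $(P_k)$.

\emph{Proof of $(P_k)$.}
For $k<18r$, use \eqref{eq:init}.
For $k\ge18r$, both latches are released at stage $k-100$.
Put $j=k-1+5r$ and $a'=a_{k-1}/\eps_{k-1}^6$, and consider $y_k$ first.

Its input $z$ has $W$ independent children with state $y_{k-1}$.
By $(P_{k-1})$, very likely all but at most one are at least $3.6u_k$ on $\iv{k-1}j$.
By $(Q_{k-1-6r})$, very likely all are at least $-1.1\,Wu_k/4$ there.
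Lemma~\ref{lem:node}(ii) shows that very likely
\begin{equation}\label{eq:z}
z\ge3u_k\quad\text{on }[a',b_j].
\end{equation}
Let $v=(1-\theta_{k-1})u_k$.
By $(P_{k-r})$ and \eqref{eq:rule}, very likely $\hi\ge v-O(\eps)$ on $\iv{k-1}{k+4r}$.
By \eqref{eq:z} and Lemma~\ref{lem:node}(iii),
\begin{equation}\label{eq:inner}
\max(\lo,z)\ge2.5u_k\quad\text{on }[f(Ka')/\eps_{k-1}^6,\,b_j].
\end{equation}
Lemma~\ref{lem:node}(i) at $y_k$ multiplies the starting count by another $\eps_{k-1}^{-6}$.
By \eqref{eq:S2} the result is at most $a_k$, so very likely
\begin{equation}\label{eq:start}
y_k\ge v-O(\eps)\quad\text{on }\iv k{k+4r}.
\end{equation}

Next, $(Q_k)$ and $(Q_{k-r})$ bound $\tilde y$ and $p$ from above, so very likely $\hi\le2u_k$ on $\iv k\infty$.
With \eqref{eq:inner}, Lemma~\ref{lem:delay} applies to the Min node $y_k$.
Its child $\max(\lo,z)$, and hence $z$, gets at most $b_j$ of the first $b_{j+1}=b_{k+5r}$ visits.
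During these visits $z$ never passes the end of the interval in \eqref{eq:z}.
Lemma~\ref{lem:hold}(z) with $i=k$ now extends \eqref{eq:start} to $\iv k{k+5r}$.

For $y_{k+6r}$, the other halves of the same hypotheses give, very likely,
\[
z\le-3u_k\text{ on }[a',b_j],\qquad
\lo\le-v+O(\eps)\text{ on }\iv{k-1}{k+4r},\qquad
\lo\ge-2u_k\text{ on }\iv k\infty.
\]
Apply Lemma~\ref{lem:node}(i) at $\max(\lo,z)$ and then Lemma~\ref{lem:node}(iii) at the top node.
By \eqref{eq:S2}, $y_{k+6r}\le-v+O(\eps)$ on $\iv k{k+4r}$.
Lemma~\ref{lem:delay}, this time at $\max(\lo,z)$, again limits $z$ to $b_j$ visits, and Lemma~\ref{lem:hold}(z) finishes the proof.
\end{proof}

\subsection{The registers}

Let $\vartheta_t=\frac1{20}-2^{-t-5}$.

\begin{lemma}\label{lem:reg}
For every $t\ge0$ and every $h$, very likely
\[
x^t_h=\sigma_t\bigl(\xi^t_h\pm\vartheta_t|\xi^t_h|\bigr)\quad\text{on }\iv{k_t+r}{k_t+11r}.
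\]
\end{lemma}

\begin{proof}
The case $t=0$ is \eqref{eq:init}.
Let $t\ge1$, $k=k_t$ and $v^\pm=\sigma_t(\xi^t_h\pm\vartheta_{t-1}|\xi^t_h|)$.
The latch is released at stage $k$.
We omit errors $O(\eps_{k-3r})$.
By Lemma~\ref{lem:map}(i), for small $\eta$ their total is below $(\vartheta_t-\vartheta_{t-1})\sigma_t|\xi^t_h|$.

The previous bank is under control on $\iv{k-3r}{k+7r}$.
By \eqref{eq:rule} and Lemma~\ref{lem:map}(iii), likely $v^-\le\src\le v^+$ on $\iv{k-2r}{k+7r}$.
By $(P_k)$ and $(P_{k+6r})$, likely
\begin{align*}
y_k\ge2\sigma_t,\quad y_{k+6r}\le-2\sigma_t&\qquad\text{on }\iv k{k+5r},\\
y_k\le-2\sigma_t,\quad y_{k+6r}\ge2\sigma_t&\qquad\text{on }\iv{k+6r}{k+11r}.
\end{align*}

On $\iv{k+7}{k+5r}$, rule \eqref{eq:rule} puts $p$ likely, and $z$ very likely, in $[v^-,v^+]$.
Applied to the latch formula, it then puts $x^t_h$ very likely in $[v^-,v^+]$ on $\iv{k+14}{k+5r}$.

Furthermore, $p\ge v^-$ is likely and $z\le v^+$ is very likely on all of $\iv k{k+11r}$.
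These bounds come from $\src$ on $\iv k{k+7r}$ and from the clock on $\iv{k+6r+7}{k+11r}$, and the two intervals overlap by \eqref{eq:S1}.
With $i=k+14$, Lemma~\ref{lem:hold}(p) extends the lower bound on $x^t_h$ up to $b_{k+11r}$, and Lemma~\ref{lem:hold}(z) extends the upper bound.
\end{proof}

\subsection{The root}

\paragraph{While the program runs.}
We claim that for every $t<\tau'$, very likely
\begin{equation}\label{eq:trap}
\trap\ge\sigma_t/2\quad\text{on }\iv{k_t+2r}{k_t+11r}.
\end{equation}
For $t=0$ this is \eqref{eq:init}.
For $t\ge1$, put $i=k_t+r+7$.
Since $\xi^t_1=1$, Lemma~\ref{lem:reg} and \eqref{eq:rule} show that the input $z$ of $\trap$ is very likely at least $0.9\sigma_t$ on $\iv i{k_t+11r}$.
The claim for $t-1$ gives $\trap\ge\sigma_t$ on $\iv i{i+10}$.
The bound $0.9\sigma_t\le\iota$ is admissible, so Lemma~\ref{lem:hold}(z) gives \eqref{eq:trap}.

Suppose \eqref{eq:trap} holds at the child of the root.
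Now let $i=k_t+2r$ and $n\in\iv{k_t+3r}{k_t+11r}$.
By \eqref{eq:star}, the index of $\trap$ is at least $\sigma_t/2$ at all root counts between $f(Ka_i)$ and $n$.
By (B2), the draw is selected at most
\[
f(Ka_i)+1+4K\sqrt n/\sigma_t^2
\]
times.
By \eqref{eq:S1}, \eqref{eq:S2} and $\eps_i\le\sigma_t$, this is $O(\eps_i)n\le n/100$.
The intervals $\iv{k_t+3r}{k_t+11r}$ for consecutive $t$ overlap.
Since $b_{l+1}\ge a_l$ and $a_{l+1}\ge f(a_l)$ for all $l$, those with $t<\tau'$ cover $[n_0,f^\tau(n_0)]$, where $n_0=a_{15r}$.

\paragraph{After it halts.}
Suppose $\tau<\infty$.
Fix $t\ge\max(\tau',3)$ and put $v=\sigma_{t+2}/2$.
By Lemma~\ref{lem:reg} for $t$, $t+1$ and $t+2$, the first latches of all three banks are likely at most $-1.9v$ on $\iv{k_t+9r}{k_t+11r}$.
The latch $\trap$ is released and has $p=-1$.
Two applications of \eqref{eq:rule} give $\trap\le-1.5v$ on $\iv{k_t+9r+14}{k_t+11r}$.
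By Lemma~\ref{lem:hold}(p), very likely $\trap\le-v$ from then on.

Call a node $x$ \emph{bad} if $\limsup_mX_x(m)>-v$, and let $q\le\delta$ be the probability that a $\trap$ node is bad.
By Lemma~\ref{lem:node}, every bad nonterminal node has a bad child, and both children of a bad Min node are bad.
So if a $\trap$ node is bad, then at least two of the four independent copies under its $\hi$ are bad.
Neither $\phi_\rho$ nor $p$ is ever bad, so in each such copy one of the two $\trap$ nodes under $\tilde y$ is bad.
Hence $q\le6(2q)^2$, and $q\le1/100$ forces $q=0$.

Almost surely, then, the mean of $\trap$ is below $-v/2$ beyond some finite count $m^*$.
The draw has nonnegative index once the root has count $f(K)$.
By (B2), $R_n\le m^*+f(K)+1+4Kg(n)/v^2$ for all $n$.
We have proved the following.

\begin{theorem}\label{thm:main}
There is $n_0$, depending only on $c_\pm$, with the following property.
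For every two-counter program $\Pi$ with running time $\tau$, one can compute a game $G_\Pi$ with $O(|\Pi|\log|\Pi|)$ states such that, for every choice of evaluations:
\begin{enumerate}
\item[(a)] $\Pr(R_n\ge0.99\,n)\ge0.99$ for every $n$ with $n_0\le n\le f^\tau(n_0)$, and for every $n\ge n_0$ if $\tau=\infty$;
\item[(b)] if $\tau<\infty$, then almost surely $R_n=O(g(n))$ as $n\to\infty$, with a constant that depends on $\Pi$.
\end{enumerate}
\end{theorem}

For Polynomial UCT, $f^\tau(n_0)=n_0^{2^\tau}$.

Fix any way of assigning evaluations to games.
Say that the search \emph{converges} on a game if, almost surely, the most visited root action is eventually always optimal.
Its \emph{settling time} is then the least $N$ such that, at every budget $n\ge N$, that action is optimal with probability at least $\frac12$.
By Theorem~\ref{thm:main}, the search converges on $G_\Pi$ exactly when $\Pi$ halts, and its settling time then exceeds $f^\tau(n_0)\ge\tau$.
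The description of $G_\Pi$ has length polynomial in $|\Pi|$.
By the busy beaver argument \citep{rado1962}, the longest finite running time of a program of a given size eventually exceeds every computable function of that size.
This gives:

\begin{corollary}\label{cor:main}
It is undecidable whether the search converges on a given finite game.
Among the games of description length at most $S$ on which it converges, the largest settling time eventually exceeds every computable function of $S$.
\end{corollary}

\begin{remark}
Cycles are necessary: without them, Lemma~\ref{lem:node} applied level by level gives a computable bound on the settling time.
Our proof also uses chance states, undiscounted returns and the absence of a transposition table.
We do not know whether chance can be removed.
Convergence here concerns the decision at the root; the means inside the trap need not approach their true values.
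\end{remark}

\section{AlphaZero lower bound}

AlphaGo and its successors \citep{silver2016,silver2017} use the bonus
\[
\beta(n,m)=c_{\mathrm{puct}}\,P\,\frac{\sqrt n}{m+1},
\]
where $P$ is the prior probability of the action.
Like \citet{orseau2024}, we take $c_{\mathrm{puct}}$ constant and use the empirical mean as the action value.
We allow any prior bounded below by a fixed positive number, so that $c=c_{\mathrm{puct}}P$ lies in an interval $[c_-,c_+]$.
An unvisited child may have any fixed default mean in $[-1,1]$.

Keep $g(n)=\sqrt n$.
The premise of (B1) gives $\beta\ge c_-K/2$, and that of (B2) gives $\beta<c_+\theta^2/K$.
The premise of (B3) gives $(m'+1)/(m+1)\le2c_+/c_-$, and (B4) follows from $g(n)=(m+1)\beta/c$.
So all four properties hold for large $K$.
Section~\ref{sec:poly} uses the nonnegative bonus only through them, and uses only that default means lie in $[-1,1]$.

Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for AlphaZero's search, with $f^\tau(n_0)=n_0^{2^\tau}$.
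This is so even when the value network is exact and the prior puts weight $0.99$ on an optimal action in every state.

\section{UCT lower bound}

UCT \citep{kocsis2006} is \eqref{eq:bonus} with $g(n)=\ln n$, so that $f=\exp$.
Properties (B1)--(B4) hold as before, as do $g(n)\le\sqrt n$ and $\lambda f(a)\le f(\lambda a)$ for $\lambda,a\ge1$.
The particular form of $f$ was used in only two other places, \eqref{eq:S1} and \eqref{eq:M}.

In \eqref{eq:S1}, $b_i\le a_i$ is immediate.
The other inequality holds for $i=0$ when $M$ is large.
If it holds for $i$, then since $\eps_{i+1}\ge\eps_i^2$,
\[
b_{i+2}\ge\bigl\lfloor\exp(a_i/\eps_i^{24})\bigr\rfloor\ge\eps_i^{-60}\exp(a_i/\eps_i^{20})\ge a_{i+1}/\eps_{i+1}^{30}.
\]
For \eqref{eq:M}, each of the $L/2$ steps of \eqref{eq:growth} adds at least $\ln(L/2)/(8K)$ to the count.
So $m_L\ge8L$ for large $L$, and we can take $M=8L$ and $r_0=2$.

Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for UCT.
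If $\Pi$ halts after $\tau$ steps, the regret is almost surely $O(\ln n)$ in the limit, yet its expectation is at least $0.98\,n$ at every budget from $n_0$ up to
\[
\underbrace{\exp(\dots\exp}_{\tau\text{ times}}(n_0)\dots),
\]
where $\tau$ has no computable bound in terms of the size of the game.
If, for instance, $\Pi$ searches for a counterexample to Goldbach's conjecture, then UCT converges on $G_\Pi$ if and only if the conjecture is false.

\end{document}
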